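# How Many Logits Does Variance-Adaptive Value Learning Need?

Claude

*Autonomous unpublished manuscript*

## Contributions

1. We construct a cross-entropy loss with $8\lceil\log_4 n\rceil$ logits whose minimizer has a mean absolute error that scales with the label variance.
   **Context:** The log-loss adapts to the size of the mean but not to the variance (Foster & Krishnamurthy, 2021; Wang et al., 2025). General variance-dependent bounds have been obtained by fitting the whole label distribution (Wang et al., 2024) or by solving a min–max problem (Li & Jun, 2025). We assume that all logits are realizable.

2. We prove lower bounds for every convex loss. They show that $\Theta(\log n/\log\log n)$ outputs are necessary and sufficient for variance adaptivity up to polylogarithmic factors.
   **Context:** Earlier negative results of this kind concern the squared loss or the log-loss. For a fixed number of outputs, our upper and lower bounds have different constants in the exponent.

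3. We show that fitted Q-iteration with the new loss has a suboptimality gap that scales with the variance of the return, and a sample complexity that is nearly linear in the horizon.
   **Context:** When the function class is Bellman complete for means only, every batch learner needs a sample size quadratic in the horizon (Xi & Xie, 2026). We assume completeness for logarithmically many statistics.

## Abstract

The suboptimality of a greedy policy is controlled by the mean absolute error of its value estimates. We ask which losses make this error scale with the variance of the labels, and show that the answer is governed by the number $K$ of outputs. With $n$ samples, the best convex loss misses the variance-dependent rate by a factor $n^{\Theta(1/K)}$, up to logarithms. No fixed number of outputs therefore suffices, and order $\log n/\log\log n$ outputs are needed to bring the factor down to a polylogarithm. Once $K\ge64\log^2n$, the optimal factor is $\Theta(1+\log n/\log K)$. It is attained by an explicit multiscale categorical loss. This loss needs only $O(\log n)$ logits to achieve a logarithmic factor, whereas the usual two-hot loss needs nearly $\sqrt n$. Using it in fitted Q-iteration gives second-order guarantees for batch reinforcement learning.

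## 1 Introduction

A value-based method fits a predictor by minimizing a loss and then acts greedily. Ayoub et al. (2025) argue that the predictor should be judged by its mean absolute error (MAE), and that the loss should be chosen accordingly. The log-loss is better aligned with the MAE than the squared loss, since it gives *first-order* bounds, which improve when values are close to $0$ or $1$ (Foster & Krishnamurthy, 2021; Ayoub et al., 2024). Ayoub et al. (2025) also propose losses with many outputs, built from sufficient statistics that preserve the mean. Losses with many outputs work well in practice (Imani & White, 2018; Farebrother et al., 2024). However, the guarantee indicated for this proposal is again first-order, and it degrades as outputs are added.

A stronger goal is a *second-order* bound, which improves whenever the labels have small variance, wherever their mean lies. The log-loss does not achieve this (Wang et al., 2025). Maximum likelihood does, provided that the entire label distribution is modeled (Wang et al., 2024). So do certain min–max estimators, which model only the mean but compare each predictor with every other member of the class (Baraud & Maillard, 2025; Li & Jun, 2025; Li et al., 2026). This leaves open what can be achieved by an ordinary convex loss, summed over the data, and how much of the distribution such a loss must learn.

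We answer both questions. A constant number of outputs never suffices, whether they represent moments, quantiles or class probabilities. Logarithmically many do suffice. Our loss uses eight classes at each of $\lceil\log_4n\rceil$ resolutions, and it recovers the mean without projection bias. We first present the results for regression and then apply them to batch reinforcement learning (RL).

## 2 Definitions

We write $a\lesssim b$ when $a$ is at most a universal constant times $b$. All functions are assumed measurable.

### 2.1 Problem: Regression

The learner receives $n$ i.i.d. copies $(X_i,Y_i)$ of a pair $(X,Y)\in\mathcal X\times[0,1]$. Let $P_X$ be the law of $X$, and define
$$\mu(x)=\mathbb E[Y\mid X=x],\qquad \sigma^2(x)=\operatorname{Var}(Y\mid X=x),\qquad \bar\sigma^2=\mathbb E\,\sigma^2(X).$$
The MAE of an estimate $\hat\mu$ is $\int|\hat\mu-\mu|\,dP_X$.

### 2.2 Solution: Minimizing a Loss with $K$ Outputs

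**Definition 1.** A *convex loss with $K$ outputs* consists of three objects, all of which may depend on $n$:

- a convex set $\Theta$ of dimension at most $K$;
- a function $\ell:\Theta\times[0,1]\to(-\infty,\infty]$, convex in its first argument, such that $\mathbb E_P\,\ell(\cdot,Y)$ attains a finite minimum for every finitely supported $P$;
- an arbitrary *decoder* $\psi:\Theta\to[0,1]$.

Given a class $\mathcal F\subseteq\Theta^{\mathcal X}$, the learner computes
$$\hat f\in\arg\min_{f\in\mathcal F}\sum_{i=1}^n\ell(f(X_i),Y_i)$$
and reports $\hat\mu=\psi\circ\hat f$.

**Assumption 1 (Realizability).** Some $f^\star\in\mathcal F$ is such that $f^\star(x)$ minimizes $\mathbb E[\ell(\cdot,Y)\mid X=x]$ for almost every $x$.

Reparameterizing $\Theta$ changes neither the method nor the assumption, so convexity in any one parameterization is enough. The definition covers the squared loss, the log-loss, quantile losses, and the Gaussian likelihood with a learned variance restricted to a compact interval. It also covers every softmax cross-entropy with hard or soft labels, taking $\Theta$ to be the closed simplex. The cat-loss of Ayoub et al. (2025) is of this last kind.

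### 2.3 The Overhead of a Loss

**Definition 2.** A loss has *overhead* $\kappa\ge1$ at sample size $n$ if the following holds for every data distribution, every finite realizable $\mathcal F$ and every $\delta\in(0,1)$. With probability at least $1-\delta$,
$$\int|\hat\mu-\mu|\,dP_X\le\sqrt{\frac{\kappa\,\bar\sigma^2L}{n}}+\frac{\kappa L}{n},\qquad L=\log\frac{e|\mathcal F|}{\delta}.\tag{1}$$
Let $\kappa^\star(K,n)$ be the infimum of the overheads of all convex losses with $K$ outputs.

A constant overhead is the ideal second-order rate. An overhead of $\kappa$ amounts to using only $n/\kappa$ of the samples.

## 3 The Number of Outputs Governs Variance Adaptivity

The following theorem is our main result.

**Theorem 1.** *For all $n\ge25600$ and $K\ge1$,*
$$\frac{n^{1/(8K)}}{\log n}\ \lesssim\ \kappa^\star(K,n)\ \lesssim\ n^{96/K}\log n .$$
*If $K\ge64\log^2n$, then*
$$\kappa^\star(K,n)=\Theta\Big(1+\frac{\log n}{\log K}\Big).$$
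*In particular, a polylogarithmic overhead is possible if and only if $K=\Omega(\log n/\log\log n)$. A bounded overhead is possible if and only if $K=n^{\Omega(1)}$.*

The upper bounds follow from Theorem 2 and Proposition 3, and the lower bounds from Theorem 4.

### 3.1 Positive Results

Section 4 defines the *multiscale loss* with integer base $b\ge2$ and $J$ levels. It is a sum of $J$ categorical cross-entropies with $4b$ classes each.

**Theorem 2.** *Use the multiscale loss with $b^J\ge\sqrt n$ and a finite realizable class. With probability at least $1-\delta$, simultaneously for all $C\ge1$ and all distributions $\nu$ with $d\nu/dP_X\le C$,*
$$\int|\hat\mu-\mu|\,d\nu\le32\sqrt{\frac{CJL}{n}\int\sigma^2\,d\nu}+\frac{38\,CJL}{n}.$$
*In particular, the overhead is at most $1024J$.*

Taking $b=2$ and $J=\lceil\log_4n\rceil$ gives overhead $O(\log n)$ with $8J$ logits. If $K\ge64\log^2n$, take $b=\lfloor\sqrt K/4\rfloor$ and $J=\lceil\log n/(2\log b)\rceil$. Then $4bJ\le K$ and $J\lesssim1+\log n/\log K$, as claimed in Theorem 1.

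The variance in Theorem 2 is measured under the test distribution $\nu$, which the learner need not know. Noise in contexts that a policy never visits therefore does not affect the bound for that policy.

Any class of conditional distributions that contains the truth induces a realizable class for the multiscale loss, of no greater size. Our assumption is thus weaker than distributional realizability. It is stronger than realizability of the mean.

The loss can be compressed further at a polynomial price.

**Proposition 3.** *For all $K\ge1$ and $n\ge2$, some convex loss with $K$ outputs has overhead $O(n^{96/K}\log n)$.*

Both results are proved in Appendix A.

### 3.2 Negative Results

**Theorem 4.** *Let $n\ge25600$. Suppose that a convex loss with $K$ outputs satisfies (1), even if only for $\delta=1/3$, $|\mathcal F|\le2$ and $|\mathcal X|\le2$. Then*
$$\kappa\gtrsim\max\Big\{\frac{n^{1/(8K)}}{\log n},\ \frac{\log n}{\log(2K)}\Big\}.$$

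The proof is in Appendix B, where we also extend it to the suboptimality gap with two actions. Like the counterexamples of Foster & Krishnamurthy (2021) and Ayoub et al. (2025), it pairs a common context with a rare noisy one. Because the loss is now arbitrary, we let it determine its own noisy context, which we place where its Bayes risk is most curved.

To withstand this noise, the loss must separate nearby labels almost as strongly as distant ones. Polynomially many labels then need nearly equidistant predictions. A convex set of low dimension cannot accommodate them.

Lower bounds on the dimension of convex surrogates have been derived from consistency (Ramaswamy & Agarwal, 2016; Finocchiaro et al., 2021). One output is already consistent for the mean, so the obstruction in Theorem 4 is of a different, statistical kind.

Having many outputs is not sufficient in itself. Recall that the *two-hot* loss is the cross-entropy against the unbiased rounding of $y$ to a uniform grid, decoded by the predicted mean. The *Cramér* loss of a distribution function $F$ is $\int_0^1(F(z)-\mathbb I\{y\le z\})^2dz$.

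**Proposition 5.** *Let $n\ge25600$.*

*(a) The two-hot loss with $K\ge2$ grid points has overhead $\Omega(\sqrt n/K)$.*

*(b) The Cramér loss over all distribution functions has overhead $\Omega(n^{1/8})$, whatever the decoder.*

Part (b) shows that even a loss that learns the entire distribution can fail to adapt to the variance.

## 4 A Multiscale Categorical Cross-Entropy Loss

**The loss.** Let $w_j=b^{-j}$. For $y\in[0,1]$, let $\tilde y_j$ be the unbiased random rounding of $y$ to its neighbors in $w_j\mathbb Z$. Its variance is at most $w_j^2/4$. For $1\le j\le J$ and $0\le k<4b$, define
$$T_{jk}(y)=\mathbb P\big(\tilde y_j/w_j\equiv k \pmod{4b}\big).$$
Thus $T_j(y)$ is the two-hot encoding at resolution $w_j$, wrapped around a circle of $4b$ classes. A prediction $q=(q_1,\dots,q_J)$ consists of $J$ probability vectors, and its loss is
$$\ell_{\rm ms}(q,y)=\sum_{j=1}^J\sum_{k=0}^{4b-1}T_{jk}(y)\log\frac1{q_{jk}},$$
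with $0\log\infty=0$. The expected loss is uniquely minimized at $p=\mathbb E\,T(Y)$.

**The decoder.** Let $\operatorname{tri}$ be the $4$-periodic function with $\operatorname{tri}(z)=z$ on $[-1,1]$ and $\operatorname{tri}(z)=2-z$ on $[1,3]$. Given *phases* $\alpha=(\alpha_0,\dots,\alpha_{J-1})\in\{0,1,2,3\}^J$ with $\alpha_0=0$, set
$$u_j(y)=w_j\operatorname{tri}(y/w_j-\alpha_j)\quad(0\le j<J),\qquad u_J=0,\qquad c_j=u_{j-1}-u_j .$$
The sum telescopes, so $\sum_{j=1}^Jc_j(y)=u_0(y)=y$ on $[0,1]$.

Each $c_j$ has period $4bw_j$, so we may view it as the function $k\mapsto c_j(kw_j)$ of the class. Define
$$\mathsf{mean}(q,\alpha)=\sum_j\mathbb E_{q_j}c_j,\qquad \mathsf{var}(q,\alpha)=\sum_j\operatorname{Var}_{q_j}(c_j).$$
Since $c_j$ is affine between consecutive points of $w_j\mathbb Z$, we have $\mathbb E\,c_j(\tilde y_j)=c_j(y)$. Hence, for $p=\mathbb E\,T(Y)$,
$$\mathsf{mean}(p,\alpha)=\mathbb EY\quad\text{for every }\alpha.\tag{2}$$

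Every choice of phases therefore gives an exact formula for the mean. The decoder uses the one with the least predicted variance:
$$\psi(q)=\mathsf{mean}(q,\hat\alpha)\text{ clipped to }[0,1],\qquad \hat\alpha\in\arg\min_\alpha\mathsf{var}(q,\alpha).$$
The $j$th term of $\mathsf{var}$ depends only on $(\alpha_{j-1},\alpha_j)$, so dynamic programming finds $\hat\alpha$ in $O(bJ)$ operations.

**Lemma 6.** *If $Y\in[0,1]$ has variance $\sigma^2$ and $p=\mathbb E\,T(Y)$, then $\min_\alpha\mathsf{var}(p,\alpha)\le57\sigma^2+w_J^2/4$.*

*Proof.* Let $\mu=\mathbb EY$. Set $a_0=0$, and for $1\le j<J$ let $a_j$ be an integer nearest to $\mu/w_j$. Take $\alpha_j=a_j\bmod4$. Then $u_j$ has slope one on $I_j=[(a_j-1)w_j,(a_j+1)w_j]$.

It follows that, for $1\le j<J$, the function $c_j$ is constant on $I_{j-1}\cap I_j$. This interval has endpoints in $w_j\mathbb Z$ and contains every $y\in[0,1]$ with $|y-\mu|\le w_j/2$. It therefore also contains the roundings $\tilde y_j$ of such $y$.

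Fix $y\in[0,1]$. Put $r=|y-\mu|$ and $A_j=\mathbb E(c_j(\tilde y_j)-c_j(\mu))^2$. We have shown that $A_j=0$ when $j<J$ and $w_j\ge2r$. Let $i$ be the first index in $\{1,\dots,J-1\}$ with $w_i<2r$, if there is one. The remaining terms are bounded as follows.

- Since $c_i$ is $2$-Lipschitz, $A_i\le4(r^2+w_i^2/4)\le8r^2$.
- The range of $c_j$ has length at most $2(w_{j-1}+w_j)\le3w_{j-1}$. Hence $\sum_{i<j<J}A_j\le12w_i^2\le48r^2$.
- Since $c_J=u_{J-1}$ is $1$-Lipschitz, $A_J\le r^2+w_J^2/4$.

Thus $\sum_jA_j\le57r^2+w_J^2/4$. Averaging over $y$ proves the claim. ∎

A telescoping sum of periodic functions, with phases chosen by the decoder, was used by Miao (2026) for one-bit estimation of a single mean, building on Mayekar et al. (2021). Lemma 6 is an analogue of the variance bound there. Binary codes for regression labels have also been studied empirically (Shah et al., 2022).

For learning we need more than Lemma 6, because the fitted heads can be inaccurate and can contradict one another. The next lemma covers arbitrary predictions. Define
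$$D_j^2=\sum_k(\sqrt{p_{jk}}-\sqrt{q_{jk}})^2,\qquad D^2=D^2(p,q)=\sum_jD_j^2 .$$

**Lemma 7.** *In the setting of Lemma 6, every prediction $q$ satisfies*
$$|\psi(q)-\mathbb EY|\le16\sigma D+w_JD+9D^2 .$$

*Proof.* The range of each $c_j$ has length at most $3$. Center $c_j$ at its mean under $q_j$, and use the identity $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$. Cauchy–Schwarz gives
$$|\mathbb E_{p_j}c_j-\mathbb E_{q_j}c_j|\le2D_j\sqrt{\operatorname{Var}_{q_j}(c_j)}+3D_j^2 .$$
Summing over $j$ and using (2),
$$|\psi(q)-\mathbb EY|\le2D\sqrt{\mathsf{var}(q,\hat\alpha)}+3D^2 .$$
Next, center $c_j$ at its mean under $p_j$. The triangle inequality in $\ell_2$ gives $\sqrt{\mathsf{var}(q,\alpha)}\le\sqrt{\mathsf{var}(p,\alpha)}+3D$ for every $\alpha$. By the choice of $\hat\alpha$ and Lemma 6,
$$\sqrt{\mathsf{var}(q,\hat\alpha)}\le8\sigma+w_J/2+3D .$$
Combining the last two displays completes the proof. ∎

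Wang et al. (2024; 2025) prove an inequality of this form in terms of the Hellinger distance between two full distributions. Lemma 7 needs the distance between only $4bJ$ class probabilities.

## 5 Batch Reinforcement Learning

Consider a Markov decision process with finitely many actions, a fixed initial distribution, discount factor $\gamma$ and horizon $H=1/(1-\gamma)$. Rewards lie in $[0,1-\gamma]$, so the discounted return $Z^\pi$ of a policy $\pi$ lies in $[0,1]$. Let $v^\pi=\mathbb EZ^\pi$, and let $\pi^\star$ be a deterministic stationary optimal policy.

The learner has $n$ i.i.d. transitions $(S,A,R,S')$, with contexts $X=(S,A)$. We use the multiscale loss with $b=2$ and $J=\lceil\log_4n\rceil$. Write $Q_f=\psi\circ f$ and $V_f(s)=\max_aQ_f(s,a)$.

**Assumption 2 (Coverage).** For every policy, stationary or not, and every time $t$, the law of $(S_t,A_t)$ has density at most $C$ with respect to $P_X$.

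**Assumption 3 (Completeness).** For every $f\in\mathcal F$, the function $x\mapsto\mathbb E[T(R+\gamma V_f(S'))\mid X=x]$ belongs to $\mathcal F$.

Fitted Q-iteration starts from any $f_0\in\mathcal F$. It obtains $f_{k+1}$ by minimizing $\ell_{\rm ms}$ with the labels $R_i+\gamma V_{f_k}(S_i')$. We run $M=\lceil H\log n\rceil$ iterations. Following Scherrer & Lesner (2012), the output policy $\hat\pi$ uses the iterates in reverse order: at time $t$ it is greedy with respect to $Q_{f_{\max(M-t,0)}}$.

**Theorem 8.** *Let $n\ge2$, let $\mathcal F$ be finite, and suppose that Assumptions 2 and 3 hold. With probability at least $1-\delta$,*
$$v^{\pi^\star}-v^{\hat\pi}\lesssim\sqrt{\big(\operatorname{Var}Z^{\pi^\star}+\operatorname{Var}Z^{\hat\pi}\big)\,\xi}+\xi,\qquad \xi=\frac{CH\log^2(n)\log(e|\mathcal F|/\delta)}{n}.$$

The proof is in Appendix A. When the returns are nearly deterministic, the rate is $\tilde O(1/n)$, whatever the optimal value. In all cases, $\tilde O(CH\log(|\mathcal F|/\delta)/\varepsilon^2)$ transitions give an $\varepsilon$-optimal policy.

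Assumption 3 cannot be replaced by ordinary Bellman completeness. Under that assumption, Xi & Xie (2026, Theorem 2) show that every learner needs $\Omega(H^2\log(1/\delta)/\varepsilon^2)$ transitions, even with $|\mathcal F|=2$ and $C\le6$.

**Low-rank models.** Suppose that the law of $(R,S')$ given $x$ is $\phi^\star(x)^\top m(\cdot)$, where $\phi^\star$ belongs to a finite class $\Phi$ of maps into the unit ball of $\mathbb R^d$. Suppose also that $\|\int g\,dm\|\le\sqrt d$ for every $[0,1]$-valued $g$.

Let $\mathcal F$ consist of the $\Theta$-valued maps $x\mapsto W^\top\phi(x)$ with $\phi\in\Phi$ and with columns of $W$ of norm at most $\sqrt d$. This class satisfies Assumption 3. Appendix C shows that, after rounding the iterates to a finite net, Theorem 8 holds with $\log|\mathcal F|$ replaced by
$$\log|\Phi|+O(d\log n\log(dn)).$$

By comparison, the distributional class of Wang et al. (2024) assumes that costs lie on a grid, and its entropy bound grows linearly with the size of that grid. Their offline guarantee is stronger in other respects: it needs only single-policy coverage and involves only the comparator's variance. It is obtained by a pessimistic search over a confidence set.

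## 6 Conclusion

The number of outputs determines how well a convex loss can align with the MAE. Every loss with a fixed number of outputs misses the variance-dependent rate by a polynomial factor. A cross-entropy with logarithmically many logits comes within a logarithmic factor of it, and this guarantee carries over to fitted Q-iteration.

Our upper bounds require every head to be realizable. Our lower bounds concern the minimization of one fixed convex loss, and do not cover min–max or multistage procedures. The exact exponent of $\kappa^\star(K,n)$ for fixed $K$ remains open, and we have not evaluated the multiscale loss empirically.

# Supplementary Materials

## A Proof of the Positive Results

### Proof of Theorem 2

By Lemma 11 in Appendix C, with probability at least $1-\delta$,
$$\int D^2(f^\star,\hat f)\,dP_X\le\frac{4JL}{n}.$$
On this event, $\int D^2\,d\nu\le4CJL/n$ for every $\nu$ in the statement. Apply Lemma 7 at each context and integrate. By Cauchy–Schwarz and $w_J\le n^{-1/2}$,
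$$\int|\hat\mu-\mu|\,d\nu\le16\sqrt{\frac{4CJL}{n}\int\sigma^2d\nu}+\frac{2\sqrt{CJL}}{n}+\frac{36CJL}{n}.$$
The claim follows because $CJL\ge1$. ∎

### Proof of Proposition 3

Every loss has overhead $n$, so we may assume $K\ge32$. Let
$$J=\min\{\lfloor K/32\rfloor,\lceil\log n\rceil\},\qquad b=\lceil n^{1/(2J)}\rceil.$$
Then $b\ge2$, $b^J\ge\sqrt n$ and $b^3J\lesssim n^{96/K}\log n$. We construct a loss with overhead $O(b^3J)$.

**Construction.** Fix a level $j$ and one of the at most $16$ choices of the phases that enter $c_j$. The variable $z=c_j(\tilde y_j)/w_j$ is an integer with $|z|\le b+1$. For each integer $a\in[-b-2,b+1]$, define the target
$$y\mapsto\frac{\mathbb E[(z-a)(z-a-1)]}{16b^2},$$
where the expectation is over the rounding. A product of consecutive integers is nonnegative, and this product is at most $(2b+3)(2b+2)\le16b^2$. So the target lies in $[0,1]$.

Collect all the targets in a continuous map $g:[0,1]\to[0,1]^m$, where $m\le64bJ$. Every coordinate of $g$ is affine in the at most $32J$ quantities $\mathbb Ez$ and $\mathbb Ez^2$. Hence the compact set $\Theta=\operatorname{conv}g([0,1])$ has dimension at most $32J\le K$.

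Let $\ell(\theta,y)$ be the sum over $i$ of the log-losses of $\theta_i$ against $g_i(y)$. Its population minimizer under $P$ is $\theta^\star=\mathbb E_P\,g$. To decode $\theta$, choose a distribution $Q$ with $\theta=\mathbb E_Q\,g$ and set $\psi(\theta)=\mathbb E_QY$.

**Analysis.** Take the phases that Lemma 6 provides for $P$, and let $z_j$ be the corresponding variables. Let $a_j$ be an integer nearest to $\mathbb E_Pz_j$. Since $z_j$ is integer valued, $(\mathbb E_Pz_j-a_j)^2\le\operatorname{Var}_P(z_j)$. Let $i$ and $i'$ be the coordinates of level $j$ with $a=a_j-1$ and $a=a_j$. Then
$$\mathbb E_Qz_j-a_j=8b^2(\theta_i-\theta_{i'}),\qquad \theta_i^\star+\theta_{i'}^\star=\frac{\mathbb E_P(z_j-a_j)^2}{8b^2}\le\frac{\operatorname{Var}_P(z_j)}{4b^2}.$$
The first identity also holds for $(P,\theta^\star)$ in place of $(Q,\theta)$.

Put $h_j^2=(\sqrt{\theta_i}-\sqrt{\theta_i^\star})^2+(\sqrt{\theta_{i'}}-\sqrt{\theta_{i'}^\star})^2$. Expanding $\theta-\theta^\star$ as in Lemma 7 gives
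$$|\mathbb E_Qz_j-\mathbb E_Pz_j|\le8b\sqrt{\operatorname{Var}_P(z_j)}\,h_j+8b^2h_j^2 .$$
Multiply by $w_j\le1/b$ and sum over $j$. With $h^2=\sum_jh_j^2$, equation (2) and Lemma 6 give
$$|\psi(\theta)-\mathbb E_PY|\le8bh\sqrt{57\sigma^2+w_J^2/4}+8bh^2 .$$

The loss is a sum of $m$ two-class cross-entropies. Lemma 11, with $m$ heads, therefore gives $\int h^2dP_X\le256bJL/n$ with probability at least $1-\delta$. Integrating as in the proof of Theorem 2 yields overhead $O(b^3J)$. ∎

### Proof of Theorem 8

Apply Lemma 11 to the labels $R+\gamma V_f(S')$ for each $f\in\mathcal F$, with failure probability $\delta/|\mathcal F|$. We condition on a dataset for which all of these bounds hold.

Write $Q_t=Q_{f_{M-t}}$ and $V_t=V_{f_{M-t}}$. Along a trajectory of $\pi\in\{\pi^\star,\hat\pi\}$, define for $t<M$
$$Y_t=R_t+\gamma V_{t+1}(S_{t+1}),\qquad \sigma_t^2=\operatorname{Var}(Y_t\mid S_t,A_t),$$
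$$\varepsilon_t=Q_t(S_t,A_t)-\mathbb E[Y_t\mid S_t,A_t],\qquad g_t=V_t(S_t)-Q_t(S_t,A_t)\ge0 .$$
All sums below run over $t<M$. Let
$$\mathcal E^\pi=\sum_t\gamma^t\,\mathbb E_\pi|\varepsilon_t|,\qquad \mathcal E=\mathcal E^{\pi^\star}+\mathcal E^{\hat\pi},\qquad \mathcal W^\pi=\sum_t\gamma^{2t}\,\mathbb E_\pi\sigma_t^2 .$$

**Reduction to the MAE.** Telescoping and $\gamma^M\le1/n$ give
$$\Big|\mathbb EV_0(S_0)-v^\pi-\sum_t\gamma^t\,\mathbb E_\pi[g_t+\varepsilon_t]\Big|\le\frac1n .$$
Under $\hat\pi$ we have $g_t=0$. Subtracting the inequalities for the two policies yields
$$\big(v^{\pi^\star}-v^{\hat\pi}\big)+\sum_t\gamma^t\,\mathbb E_{\pi^\star}g_t\le\mathcal E+\frac2n.\tag{3}$$
Both terms on the left are nonnegative.

**Bounding the MAE.** Let $\mathsf D_t$ be the distance $D$ between $f_{M-t}(S_t,A_t)$ and $\mathbb E[T(Y_t)\mid S_t,A_t]$. By coverage, $\mathbb E_\pi\mathsf D_t^2\le4CJ\log(e|\mathcal F|^2/\delta)/n$. Hence $\sum_t\mathbb E_\pi\mathsf D_t^2\lesssim\xi$, and also $Mw_J^2\lesssim\xi$. Lemma 7 and Cauchy–Schwarz now give
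$$\mathcal E^\pi\lesssim\sqrt{\mathcal W^\pi\xi}+\xi.\tag{4}$$

**Bounding the variance.** We use a total variance argument (Azar et al., 2013; Xi & Xie, 2026). Let $V_t^\pi$ be the true value of $\pi$ from time $t$ onward, and set
$$U_t=(V_t-V_t^\pi)(S_t),\qquad \bar U_t=\gamma\,\mathbb E_\pi[U_{t+1}\mid S_t].$$
Both lie in $[-1,1]$. Since $\pi$ is deterministic, $U_t-\bar U_t=g_t+\varepsilon_t$ and
$$\sigma_t^2\le2\operatorname{Var}\big(R_t+\gamma V^\pi_{t+1}(S_{t+1})\mid S_t\big)+2\gamma^2\operatorname{Var}(U_{t+1}\mid S_t).$$
By orthogonality of martingale differences, the expectations of the first variances, weighted by $\gamma^{2t}$, sum to at most $\operatorname{Var}Z^\pi$. For the second variances, shifting the index and using (3) gives
$$\begin{aligned}\sum_t\gamma^{2t}\,\mathbb E_\pi[\gamma^2U_{t+1}^2-\bar U_t^2]&\le\frac1n+\sum_t\gamma^{2t}\,\mathbb E_\pi[U_t^2-\bar U_t^2]\\&\le\frac1n+2\sum_t\gamma^t\,\mathbb E_\pi[g_t+|\varepsilon_t|]\le4\mathcal E+\frac5n .\end{aligned}$$
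Thus $\mathcal W^\pi\le2\operatorname{Var}Z^\pi+8\mathcal E+10/n$. Substituting this in (4) for both policies,
$$\mathcal E\lesssim\sqrt{\big(\operatorname{Var}Z^{\pi^\star}+\operatorname{Var}Z^{\hat\pi}\big)\xi}+\sqrt{\mathcal E\xi}+\xi .$$
The AM–GM inequality absorbs the middle term, and (3) completes the proof. ∎

## B Proof of the Negative Results

**Setup.** For $|\mathcal F|\le2$ and $\delta=1/3$ we have $L\le3$. Put $\eta=\sqrt{3\kappa/n}$. Then (1) implies that, with probability at least $2/3$,
$$\int|\hat\mu-\mu|\,dP_X\le\bar\sigma\eta+\eta^2.\tag{5}$$
Let $N\ge2$ be the largest power of two with $100N^8\le n$, so that $N\gtrsim n^{1/8}$. If $3\kappa>N$, then Theorem 4 and Proposition 5(b) are immediate. We therefore assume $3\kappa\le N$, which gives $\eta\le\min\{1/N,1/100\}$.

Let $U$ be uniform on the grid $y_i=i/N$, $1\le i\le N$. For a distribution $A$ on the grid, put
$$\tilde A=(1-N^{-2})A+N^{-2}U,$$
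and let $\mathcal Q$ be the convex set of all such $\tilde A$. Every member of $\mathcal Q$ gives each grid point mass at least $N^{-3}$.

For $P\in\mathcal Q$, write $\rho(P,\theta)=\mathbb E_P\,\ell(\theta,Y)$. Fix a minimizer $\theta_P$ and let $\rho(P)=\rho(P,\theta_P)$ be the Bayes risk. We restrict $\Theta$ to the convex set on which all $\ell(\cdot,y_i)$ are finite. This set contains every $\theta_P$.

The numbers $\ell(\theta_P,y_i)$ are bounded uniformly over $P\in\mathcal Q$. Indeed, each $\ell(\cdot,y_i)$ is bounded below, $\rho(P)\le\max_i\ell(\theta_U,y_i)$, and all masses are at least $N^{-3}$.

For $P,Q\in\mathcal Q$ and $P_t=(1-t)P+tQ$, define
$$\begin{aligned}d(P,Q)&=\rho(P,\theta_Q)-\rho(P)+\rho(Q,\theta_P)-\rho(Q),\\ \Gamma_t(P,Q)&=\rho(P_t)-(1-t)\rho(P)-t\rho(Q),\\ s(t)&=\rho(Q,\theta_{P_t})-\rho(P,\theta_{P_t}).\end{aligned}$$
Here $s(t)$ is a bounded supergradient of the concave function $t\mapsto\rho(P_t)$. It is therefore nonincreasing, and
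$$d(P_t,P_{t'})=(t'-t)\big(s(t)-s(t')\big),\qquad \Gamma_t(P,Q)=\int_0^t\!\!\int_t^1\big(s(u)-s(u')\big)\,du'\,du.\tag{6}$$

Set $\tau=1/(200N^3)$ and $v(t)=\max\{t(1-t),1/(2N^3)\}$. For $0\le t\le1-\tau$,
$$\chi^2(P_{t+\tau}\,\|\,P_t)=\tau^2\sum_y\frac{(Q(y)-P(y))^2}{P_t(y)}\le\frac{\tau^2}{v(t)}.\tag{7}$$
To see this, note that the sum is at most $2N^3$, and that $t(1-t)$ times the sum equals $1-\sum_yP(y)Q(y)/P_t(y)\le1$.

We measure the scale of the loss by its largest normalized curvature,
$$G=\sup\Big\{\frac{v(t)\,d(P_t,P_{t+\tau})}{\tau^2}:\ P,Q\in\mathcal Q,\ 0\le t\le1-\tau\Big\}<\infty .$$
The next two lemmas use neither the convexity of $\ell$ nor the dimension of $\Theta$.

**Lemma 9.** *For all $P,Q\in\mathcal Q$ and $t\in[0,1]$, we have $d(P,Q)\lesssim G\log N$ and $\Gamma_t(P,Q)\le2G$.*

*Proof.* By (6), $s$ decreases by at most $G\tau/v(k\tau)$ across the cell $[k\tau,(k+1)\tau]$. Summing over the $1/\tau$ cells gives
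$$d(P,Q)=s(0)-s(1)\lesssim G\log(1/\tau)\lesssim G\log N .$$
For $u<u'$, the difference $s(u)-s(u')$ is at most the sum of the decreases over the cells with $u<(k+1)\tau$ and $u'>k\tau$. For a fixed $k$, these pairs $(u,u')$ have area at most
$$(k+1)\tau(1-k\tau)\le v(k\tau)+\tau\le2v(k\tau).$$
Each cell therefore contributes at most $2G\tau$ to the integral in (6). ∎

Call $(\tilde A,\tilde B)$ *separated* if the means of $A$ and $B$ differ by some $\Delta\ge1/N$, and both are supported in one interval of length $2\Delta$.

**Lemma 10.** *We have $G>0$, and every separated pair $(P,Q)$ satisfies*
$$\Gamma_{1/2}(P,Q)\ge\beta:=\frac{G}{4\cdot10^6\,\kappa}.$$

*Proof.* Every $P_t$ has variance at most $\Delta^2+N^{-2}\le2\Delta^2$. Since $\eta\le\Delta$, the right side of (5) is at most $3\Delta\eta$ whenever $\bar\sigma^2\le3\Delta^2$.

Fix $t\le1-10\eta$, and let $S=P_t$ and $S'=P_{t+10\eta}$. Their means differ by $10\eta(1-N^{-2})\Delta\ge7.5\Delta\eta$. Applying (5) with one context and a singleton class shows that every minimizer for $S$ or $S'$ is decoded to within $3\Delta\eta$ of the corresponding mean. Therefore
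$$|\psi(\theta_{S'})-\mathbb E_SY|\ge4.5\Delta\eta.\tag{8}$$
In particular, $\theta_{S'}$ is not a minimizer for $S$. Hence $d(S,S')>0$, and Lemma 9 gives $G>0$.

We claim that
$$d(S,S')>\frac{G}{200n}.\tag{9}$$

**Construction.** Suppose that (9) fails. In the supremum defining $G$, choose a pair of distributions $(O,O')$, with its weight $v$, such that
$$g:=\frac{v\,d(O,O')}{\tau^2}>\frac G2 .$$
Take two contexts $x$ and $x'$, with label distributions $S$ and $O$. Give $x'$ probability
$$p=\frac{v}{100n\tau^2}\le\frac{100N^6}{n}\le N^{-2}.$$
Then $\bar\sigma^2\le3\Delta^2$. Let $\mathcal F=\{f^\star,f\}$, where
$$f^\star(x)=\theta_S,\quad f^\star(x')=\theta_O,\qquad f(x)=\theta_{S'},\quad f(x')=\theta_{O'}.$$
This class is realizable. By (8), the MAE of $\psi\circ f$ is at least $\frac34\cdot4.5\Delta\eta>3\Delta\eta$. So (5) allows $f$ to be selected with probability at most $1/3$.

**The wrong predictor wins too often.** Let $W=\ell(f^\star(X),Y)-\ell(f(X),Y)$. Its mean satisfies
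$$n\,\mathbb EW\ge-n\,d(S,S')-np\,d(O,O')\ge-\frac g{50}.$$
The function $Z=\ell(\theta_O,\cdot)-\ell(\theta_{O'},\cdot)$ satisfies $\mathbb E_{O'}Z-\mathbb E_OZ=d(O,O')$. By Cauchy–Schwarz and (7), $\operatorname{Var}_O(Z)\ge v\,d(O,O')^2/\tau^2$. Hence
$$n\operatorname{Var}W\ge np\operatorname{Var}_O(Z)\ge\frac{g^2}{100}.$$

Every atom of $(X,Y)$ has probability at least $pN^{-3}\ge200/n$. Consequently $|W-\mathbb EW|^2\le n\operatorname{Var}(W)/200$ almost surely, and the Berry–Esseen error for $n$ copies of $W$ is at most $1/\sqrt{200}<0.071$. It follows that
$$\mathbb P\Big(\sum_{i=1}^nW_i>0\Big)\ge\mathbb P\big(\mathcal N(0,1)>0.2\big)-0.071>0.42-0.071>\frac13 .$$
On this event $f$ is the unique empirical minimizer. This contradiction proves (9).

**Summing the steps.** By (6) and (9), $s(t)-s(t+10\eta)\ge G/(2000n\eta)$ for every $t\le1-10\eta$. At least $1/(40\eta)$ consecutive steps of length $10\eta$ fit in $[1/4,3/4]$. Hence
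$$s(1/4)-s(3/4)\ge\frac{G}{80000\,n\eta^2}=\frac{G}{240000\,\kappa}.$$
By (6), $\Gamma_{1/2}(P,Q)$ is at least one sixteenth of this quantity, which exceeds $\beta$. ∎

### Proof of Theorem 4

Let $P^i=\tilde\delta_{y_i}$ be the smoothed point masses. Set $\theta^i=\theta_{P^i}$ and
$$e_i(\theta)=\rho(P^i,\theta)-\rho(P^i).$$
Each $e_i$ is convex and nonnegative, and $e_i(\theta^i)=0$.

**First bound.** Every pair $(P^i,P^k)$ with $i\ne k$ is separated. By Lemma 10, for all $\theta$,
$$e_i(\theta)+e_k(\theta)\ge2\Gamma_{1/2}(P^i,P^k)\ge2\beta.\tag{10}$$
Let $B=\max_{i,k}e_i(\theta^k)$. By (10) and Lemma 9, $2\beta\le B\lesssim G\log N$.

We use a volume argument in the style of Danzer & Grünbaum (1962). Let $\mathcal C=\operatorname{conv}\{\theta^1,\dots,\theta^N\}$ and $\lambda=\beta/(2B)$. Define
$$\mathcal C_i=(1-\lambda)\theta^i+\lambda\,\mathcal C\subseteq\mathcal C .$$
By convexity, $e_i\le\lambda B=\beta/2$ on $\mathcal C_i$. By (10), the sets $\mathcal C_i$ are therefore disjoint. Comparing volumes in the affine hull of $\mathcal C$, whose dimension is at most $K$, gives $N\lambda^K\le1$. Thus
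$$N^{1/K}\le2B/\beta\lesssim\kappa\log N,$$
which is the first bound.

**Second bound.** The smoothed uniform distributions on the two halves of any dyadic block of grid points form a separated pair. Apply Lemma 10 at every internal node of the dyadic tree, weight each node by its fraction of the grid, and sum. Since $\tilde U=U$, the sum telescopes to
$$\min_\theta\frac1N\sum_ie_i(\theta)=\rho(U)-\frac1N\sum_i\rho(P^i)\ge\beta\log_2N.\tag{11}$$

Now let $(\lambda_i)$ be a probability vector with at most $K+1$ nonzero entries. Split its support in half recursively and apply Lemma 9 at each split. This gives
$$\min_\theta\sum_i\lambda_ie_i(\theta)=\rho\Big(\sum_i\lambda_iP^i\Big)-\sum_i\lambda_i\rho(P^i)\le h:=2G\lceil\log_2(K+1)\rceil .$$
By the convex alternative (Appendix C), any $K+1$ or fewer of the convex sets $\{e_i<h+G\}$ have a common point. By Helly's theorem, all $N$ of them do. Evaluating (11) at such a point gives
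$$\beta\log_2N<h+G\lesssim G\log(2K).$$
Since $\beta\gtrsim G/\kappa$, this is the second bound. ∎

**Remark (Suboptimality gap).** Consider reward-sensitive classification with two actions, in which both rewards are observed and the loss is summed over the actions. Theorem 4 remains true if the left side of (1) is the suboptimality gap of the greedy policy and $\bar\sigma^2$ is summed over the actions. Only the proof of Lemma 10 changes.

At $x$, give the actions independent rewards with laws $S$ and $S'$, and let $f$ swap the two correct predictions. At $x'$, give both actions the same reward, drawn from $O$, and let $f$ predict $(\theta_{O'},\theta_O)$. Then $\bar\sigma^2\le5\Delta^2$, so the permitted gap is below $4\Delta\eta$.

The guarantee for a singleton class, applied to the one-context problem with the two laws swapped, forces $f$ to choose the worse action at $x$. Its gap is therefore at least $\frac34\cdot7.5\Delta\eta>4\Delta\eta$. Its excess risk at $x$ is exactly $d(S,S')$. This is positive, since otherwise $f$ alone would be realizable for the unswapped one-context problem. All atoms still have probability at least $200/n$, so the rest of the proof applies unchanged.

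### Proof of Proposition 5

(a) We adapt the construction of Ayoub et al. (2025). Let $w=1/(K-1)$ be the grid spacing. Context $x'$ has probability $1/n$ and a $\mathrm{Bernoulli}(1/2)$ label. Context $x$ has the constant label $w/2$. Thus $\bar\sigma^2=1/(4n)$.

The class contains $f^\star$ and one competitor. At $x$, the competitor puts masses $\frac12\mp\frac1{2\sqrt n}$ on the first two grid points. At $x'$, it puts all of its mass on $0$.

With probability at least $1/(2e)$, the sample contains $x'$ exactly once, with label $0$. The competitor then gains $\log2$ on this observation and loses $-\frac{n-1}2\log(1-\frac1n)\le\frac12$ on the others, so it is selected. Its MAE is at least $w/(4\sqrt n)$. Applying (1) with $\delta=1/6$ gives $w/\sqrt n\lesssim\kappa/n$.

(b) The Bayes risk of the Cramér loss is $\int_0^1F_P(1-F_P)$, where $F_P$ is the distribution function of $P$. Therefore
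$$\Gamma_{1/2}(P^i,P^k)=\tfrac14(1-N^{-2})^2\,|y_i-y_k| .$$
Lemmas 9 and 10 give
$$\beta\le\Gamma_{1/2}(P^1,P^2)=\frac{\Gamma_{1/2}(P^1,P^N)}{N-1}\le\frac{2G}{N-1}.$$
Hence $\kappa\gtrsim N\gtrsim n^{1/8}$. ∎

## C Technical Results

We use three classical facts.

- **Berry–Esseen theorem.** The distribution function of the standardized sum of $n$ i.i.d. copies of $W$ differs from the standard normal one by at most $\mathbb E|W-\mathbb EW|^3/(\sqrt n\operatorname{Var}(W)^{3/2})$.
- **Convex alternative** (Fan et al., 1957). Consider finitely many real convex functions on a convex set. Either they are all negative at some common point, or some convex combination of them is nonnegative everywhere.
- **Helly's theorem.** A finite family of convex subsets of $\mathbb R^K$ has a common point if every subfamily of at most $K+1$ sets does.

### Concentration for Sums of Cross-Entropies

The following is the standard likelihood argument (Zhang, 2006), applied to soft labels as in Foster & Krishnamurthy (2021).

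Let $T(y)$ consist of any $J$ probability vectors, and let the loss be the sum of the $J$ cross-entropies. A *set of envelopes* for $\mathcal F$ is a finite set $\mathcal G$ of nonnegative functions with two properties:

- every $g\in\mathcal G$ satisfies $\sum_kg_{jk}(x)\le1+1/n$ for all $j$ and $x$;
- every $f\in\mathcal F$ satisfies $f\le g$ for some $g\in\mathcal G$.

A finite class is its own set of envelopes.

**Lemma 11.** *Suppose that $p(x)=\mathbb E[T(Y)\mid X=x]$ belongs to $\mathcal F$, and let $L=\log(e|\mathcal G|/\delta)$. With probability at least $1-\delta$,*
$$\int D^2(p,f)\,dP_X\le\frac{4JL}{n}$$
*holds for $f=\hat f$, and for every $f\in\mathcal F$ that shares an envelope with $\hat f$.*

*Proof.* For $g\in\mathcal G$, let
$$\Lambda_g(x,y)=\prod_{j,k}\big(g_{jk}(x)/p_{jk}(x)\big)^{T_{jk}(y)/(2J)},$$
omitting the factors with $T_{jk}(y)=0$. This is well defined almost surely. The weights $T_{jk}(y)/J$ sum to one, so the weighted AM–GM inequality gives
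$$\mathbb E[\Lambda_g\mid X]\le\frac1J\sum_{j,k}\sqrt{p_{jk}g_{jk}}\le1+\frac1{2n}-\frac{D^2(p,g)}{2J}.$$

If $\hat f\le g$, then $\prod_i\Lambda_g(X_i,Y_i)\ge1$, because the empirical loss of $\hat f$ is at most that of $p$. By Markov's inequality, this product is at least one with probability at most
$$\exp\Big(\frac12-\frac n{2J}\int D^2(p,g)\,dP_X\Big).$$
By a union bound, with probability at least $1-\delta$, every envelope $g$ of $\hat f$ satisfies $\int D^2(p,g)\,dP_X\le J(2L-1)/n$.

Finally, if $f\in\mathcal F$ and $f\le g$, then $D^2(f,g)\le\sum_{j,k}(g_{jk}-f_{jk})\le J/n$. The claim follows from $D^2(p,f)\le2D^2(p,g)+2D^2(f,g)$. ∎

**Infinite classes in Theorem 8.** Below each envelope, fix one representative in $\mathcal F$. Start from a representative, and replace each empirical minimizer by the representative of one of its envelopes. At most $|\mathcal G|$ label functions can then occur. By Lemma 11, the proof of Theorem 8 holds with $|\mathcal G|$ in place of $|\mathcal F|$.

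For the low-rank class of Section 5, round each column of $W$ to a $1/(16n)$-net of the ball of radius $\sqrt d$, and add $1/(16n)$ to every output. Each head has eight classes, so the resulting functions are envelopes. Their number satisfies
$$\log|\mathcal G|\le\log|\Phi|+8Jd\log(1+32n\sqrt d).$$
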